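# Balanced Vehicle Routing: All Facets Defined by One Customer Set, under Arbitrary Restrictions on Route Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers unit-demand vehicle routing on a complete undirected graph with a fixed number $m\ge2$ of routes, each serving at least three customers. An arbitrary family specifies which combinations of route sizes are admissible. The Balanced Vehicle Routing Problem is the case of a common lower and upper bound. We determine the dimension of the polytope and all facets induced by inequalities whose coefficients distinguish only the depot, one customer set and its complement. For the balanced problem, this gives necessary and sufficient facet conditions for the capacity, multistar and enhanced reverse multistar inequalities, together with further facets that these inequalities do not imply.

Keywords: routing, balanced, polyhedral study, facet classification.

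## 1. Introduction

In unit-demand vehicle routing, a fleet based at a depot must visit every customer once at minimum travel cost. The workload of a vehicle is the number of customers it visits, which we call the *size* of its route. The *Balanced Vehicle Routing Problem* (BVRP) evens out the workloads by requiring each size to lie between $\underline Q$ and $\overline Q$. Other balancing rules are equally natural. Each vehicle may have its own bounds, the difference between the largest and smallest size may be limited, or the sizes may have to come from a given list. We treat all such rules together.

Without lower bounds, the polyhedral study of the problem goes back to Araque, Hall and Magnanti [1], who introduced the large, intermediate and small Multi-Star (MS) inequalities for a free number of routes. Capacity constraints for a fixed fleet were analyzed in [4, 5]. Letchford, Eglese and Lysgaard [9] derived valid MS inequalities from polygons that contain a two-dimensional projection of the polytope. For lower bounds, the Enhanced Reverse Multi-Star (ERMS) inequalities were introduced in [6] and separated in polynomial time in [7]. Arbitrary lists of admissible cardinalities have been studied for a single path or cycle in [8].

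The closest work is that of Bektaş, Gouveia, Martínez-Sykora and Salazar-González [3]. For $m\ge2$ and $\underline Q\ge3$, they determine the dimension of the BVRP polytope. They also give sufficient conditions, which include $\overline Q\ge5$, for their lifted capacity inequalities to induce facets [3, Theorems 3.1, 3.8 and 3.9]. They discuss the MS and ERMS inequalities without deciding when these induce facets.

Each of these capacity, MS and ERMS inequalities is defined by one customer set. Our main result, Theorem 3.2, lists all facets of this kind. It keeps the assumptions of at least two routes and at least three customers per route, and it holds for every rule on the route sizes. For the BVRP it has three consequences.

- The capacity theorems of [3] become characterizations, which also cover $\overline Q<5$ and $\underline Q=\overline Q$.
- The facet question for the MS and ERMS inequalities is settled.
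- There are further facets, including an MS inequality that uses both bounds and a family that arises from the parity of the route sizes.

The projection onto a polygon is taken from [9]. The general principle that symmetric facets appear as facets of a symmetrized polytope, while the converse can fail, is used in [2]. What we add is the exact polygon for every size rule and an exact test of which of its edges give facets.

Section 2 introduces the problem and the notation. Section 3 presents the classification, Section 4 specializes it to the BVRP, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem description

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$. Vertex 1 is the depot, $V'=V\setminus\{1\}$ is the set of customers, and $N=n-1$. Fix $m\ge2$. A *profile* is a multiset of $m$ integers $n_1,\dots,n_m\ge3$ with sum $N$. In particular, $N\ge6$. An arbitrary nonempty family of profiles is declared *admissible*.

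A *solution* consists of $m$ cycles through the depot that visit each customer exactly once and whose sizes form an admissible profile. Let $P\subset\mathbb R^E$ be the convex hull of the incidence vectors of the solutions. In the BVRP, a profile is admissible when all its entries lie in $[\underline Q,\overline Q]$.

We write $\delta(S)$ for the edges with exactly one end in $S$, $\gamma(S)$ for those with both ends in $S$, and $E(S:T)$ for those between $S$ and $T$. All solutions satisfy the degree equations
$$x(\delta(i))=2\quad(i\in V'),\qquad x(\delta(1))=2m. \tag{2.1}$$

Split $V'$ into two nonempty *classes* $S$ and $T=V'\setminus S$, of sizes $s$ and $t$. Put
$$a=\tfrac12x(\delta(S)),\qquad b=\tfrac12x(\delta(T)),\qquad k=x(E(S:T)).$$
Equations (2.1) give
$$\begin{gathered}k=a+b-m,\qquad x(\gamma(S))=s-a,\qquad x(\gamma(T))=t-b,\\ x(E(\{1\}:S))=2a-k,\qquad x(E(\{1\}:T))=2b-k.\end{gathered} \tag{2.2}$$

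A *one-set inequality* for $S$ is a linear inequality in which the coefficient of an edge depends only on which of $\{1\}$, $S$ and $T$ contain its ends. By (2.2), it is equivalent to an inequality in $(a,b)$, or in $(a,k)$. Let $\Pi$ be the image of $P$ under $x\mapsto(a,b)$.

We describe a route by the word that lists the classes of its customers. For example, $TS^2T$ is a route of size four. A *run* is a maximal block of equal letters. A solution has $a$ runs of $S$ and $b$ runs of $T$.

Let $M(j)$ be the largest total size of $j$ routes in an admissible profile. Then
$$M(0)=0,\qquad M(m)=N,\qquad M(j+1)\ge M(j)+3.$$
The classification uses the following quantities:

- $A=\min\{j:M(j)\ge s\}$ and $B=\min\{j:M(j)\ge t\}$.
- $K$ is the set of $j$ such that some $j$ routes of an admissible profile have total size exactly $s$.
- $A^*=\min\{j: j=m\text{ or }M(j)\ge s+2j\}$, so that $1\le A\le A^*\le m$.
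- $h(j)=\min\{M(j)-s,\,2j\}$.
- $\sigma$ is the maximum of $\sum_r\lceil n_r/2\rceil$ over the admissible profiles.

Let $H$ be the least concave function on $[A,A^*]$ with $H(j)\ge h(j)$ at every integer. A *piece* of $H$ is a maximal interval $[p,q]$, with $p<q$, on which $H$ is affine. Finally, $S$ is *exceptional* if one of the following holds:

(e.1) $s=M(m-1)$ and $t\le2m$;

(e.2) $s=M(1)=4$ and $M(2)=8$.

## 3. Polyhedral Analysis

Throughout, $m\ge2$, all routes have size at least three, and the nonempty admissible family is arbitrary.

**Theorem 3.1.** $\dim(P)=|E|-n$.

The proof is in Appendix A. It follows that $\Pi$ is two-dimensional when $s,t\ge2$.

**Theorem 3.2.** *Let $2\le s\le N-2$. Each inequality below is valid and induces a facet of $P$ under the condition next to it. Every one-set inequality for $S$ that induces a facet is equivalent to one of them, possibly after exchanging $S$ and $T$.*

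| | Inequality | Condition |
|---|---|---|
| (F1) | $x(\gamma(T))\ge0$ | $t=2$ |
| (F2) | $a\ge A$ | $M(A)\ge s+2$, or else $M(A)=s+1$ and $A\in K$ |
| (F3) | $k\ge1$ | $K=\emptyset$ and $A+B\le m$ |
| (F4) | $a+(A_0-A)k\ge A_0$ | $K\ne\emptyset$ and $A_0=\min K>A$ |
| (F5) | $k\le h(p)+\frac{h(q)-h(p)}{q-p}(a-p)$ | $[p,q]$ is a piece of $H$, and $S$ is not exceptional |
| (F6) | $x(\gamma(T))\ge t-\sigma$ | $\sigma<t<N-\sigma+m$ |

*If one class is a single customer $i$, the one-set facets are those induced by $x_{1i}\ge0$ and $x_{1i}\le1$.*

Section 3.1 supplies the tools, Section 3.2 treats the listed inequalities, and Section 3.3 shows that the list is complete.

### 3.1. A facet criterion

In a solution, let $d(v)=(d_S(v),d_T(v))$ record the numbers of neighbours of customer $v$ in $S$ and in $T$. For a set $X$ of solutions and a class $U$, let $D_U\subseteq\mathbb R^2$ be the span of the differences $d(v)-d(w)$, where $v,w\in U$ are taken in the same solution of $X$. We call $U$ *free* in $X$ if
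$$\dim D_U=\min\{|U|-1,\,2\}.$$
When $|U|=2$, the two customers have equally many neighbours in $U$, so this is again the largest possible dimension.

**Lemma 3.3.** *Let $\Gamma$ be a nonempty proper face of $\Pi$, and let $F$ be its preimage in $P$. Then $F$ is a facet of $P$ if and only if $\Gamma$ is a facet of $\Pi$ and both classes are free in the set of solutions of $F$.*

The proof is in Appendix A. The next lemma also holds with $S$ and $T$ exchanged.

**Lemma 3.4.** *The class $S$ is free in $X$ in each of the following cases.*

*(i) Some solution of $X$ has a route inside $S$, and in some solution of $X$ the function $d_T$ is not constant on $S$. In particular, one solution with a route inside $S$ and $k\ge1$ suffices.*

*(ii) Some solution of $X$ has a route $S^jT^i$ with $i\ge1$, where $j\ge3$ or $j=s=2$.*

*(iii) Some solution of $X$ has $k=1$.*

Proof: A route inside $S$ has the vectors $(1,0)$ and $(2,0)$, which gives (i). The route in (ii) has the vectors $(1,0)$ and $(1,1)$ on $S$, and also $(2,0)$ if $j\ge3$. In (iii), exactly one route meets both classes, and it reads $S^jT^i$. Either another route lies inside $S$, or $j=s$. So (i) or (ii) applies, unless $s=1$, when there is nothing to prove. □

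**Lemma 3.5.**

*(i) Every solution has $a\ge A$, and has $k\le h(a)$ if $a\le m$. If $a\le m$ and $k=M(a)-s$, then exactly $a$ routes meet $S$. These routes have total size $M(a)$, each has one $S$-run, and all their $T$-runs have length one.*

*(ii) For each integer $j\in[A,A^*]$, some solution has $(a,k)=(j,h(j))$.*

*(iii) If $M(A)>s$, some solution has $(a,k)=(A,1)$.*

*(iv) For $A\le j<A^*$, we have $h(j)=M(j)-s<2j$ and $h(j+1)\ge h(j)+3$.*

Proof: (i) Suppose that $j$ routes meet $S$, so $A\le j\le a$. They contain all of $S$ and $b-(m-j)=k-a+j$ runs of $T$. Hence
$$k+s\le M(j)+a-j. \tag{3.1}$$
For $a\le m$ this gives $k\le M(a)-s-2(a-j)$. Thus $k=M(a)-s$ forces $j=a$ and equality in (3.1), which gives the stated structure. Also $k\le2a$ by (2.2).

(ii) Choose $j$ routes of total size $M(j)$ in an admissible profile, and fill all other routes with $T$. If $M(j)-s\le2j$, give any $M(j)-s$ of the $2j$ end positions of the chosen routes to $T$, and all their other positions to $S$.

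Otherwise, place one $S$-run on each chosen route, avoiding both ends, with total length $s$. This requires $j\le s\le M(j)-2j$. The first inequality holds because $s>M(A^*-1)-2(A^*-1)\ge A^*-1$.

We call these solutions *standard* at $j$.

(iii) Take a profile attaining $M(A)$, and fill its routes in order of decreasing size, first with $S$ and then with $T$. The first $A-1$ routes lie inside $S$, and the next one meets both classes.

(iv) The first claim follows from the definition of $A^*$. Then $h(j+1)\ge\min\{h(j)+3,\,2j+2\}=h(j)+3$. □

### 3.2. Facets of the polytope

Except where a class is explicitly a single customer, we assume $s,t\ge2$.

#### 3.2.1. Trivial inequalities

**Theorem 3.6.** *For all distinct $i,j\in V'$, the inequalities $x_{1i}\ge0$, $x_{1i}\le1$ and $x_{ij}\ge0$ induce facets of $P$.*

Proof: For $S=\{i\}$ we have $a=1$ and $k=2-x_{1i}$. So $\Pi$ is a segment, whose endpoints correspond to the two bounds on $x_{1i}$. Every solution has a route inside $T$ and $k\ge1$, so Lemmas 3.3 and 3.4(i) apply.

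For $T=\{i,j\}$, put $i$ first on one route and $j$ either first or second on another. These solutions have $x_{ij}=0$ and $k=2$ or $3$, so the face of $\Pi$ is an edge. In the second solution $d_S(i)\ne d_S(j)$, and $S$ has the vectors $(1,1)$, $(1,0)$ and $(0,1)$. Both classes are free. □

#### 3.2.2. Capacity constraints

**Theorem 3.7.** *The valid inequality $a\ge A$ induces a facet if and only if the condition in (F2) holds.*

Proof: By Lemma 3.5, the largest value of $k$ among solutions with $a=A$ is $h(A)$. The value $k=0$ occurs exactly when $A\in K$, and $k=1$ occurs whenever $M(A)>s$. Hence at least two values occur exactly under the condition in (F2). In that case the face contains a solution with $k=1$, and Lemma 3.4(iii) makes both classes free. □

#### 3.2.3. Crossing inequalities

A solution has $k=0$ exactly when each route lies inside one class. The possible values of $a$ are then the elements of $K$.

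**Theorem 3.8.** *If $K=\emptyset$, then $k\ge1$ is valid, and it induces a facet if and only if $A+B\le m$. If $K\neq\emptyset$ and $A_0=\min K>A$, then (F4) is valid and induces a facet.*

Proof: If $K=\emptyset$, then $k\ge1$ in every solution, and $M(A)>s$ and $M(B)>t$. On the face $k=1$ we have $a+b=m+1$, so $A\le a\le m+1-B$. Both extremes are attained, by Lemma 3.5(iii) for $S$ and for $T$. The face of $\Pi$ is therefore an edge exactly when $A+B\le m$.

Inequality (F4) is valid because $k=0$ implies $a\ge A_0$, while $a\ge A$ always holds. Since $A\notin K$, we have $M(A)>s$. So the inequality is tight at the attained points $(a,k)=(A,1)$ and $(A_0,0)$.

In both cases Lemma 3.4(iii) applies. □

For example, if the only admissible profile is $\{6,3,3\}$, then $k\ge1$ induces a facet for $s=5$. If it is $\{7,3,3\}$, then $a+k\ge2$ induces a facet for $s=6$.

#### 3.2.4. Multi-Star inequalities

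**Theorem 3.9.** *For every piece $[p,q]$ of $H$, inequality (F5) is valid, has slope at least 3, and defines an edge of $\Pi$. It induces a facet of $P$ if and only if $S$ is not exceptional.*

The proof is in Appendix B.

#### 3.2.5. Parity inequalities

**Theorem 3.10.** *The inequality $x(\gamma(T))\ge t-\sigma$ is valid. It induces a facet if $\sigma<t<N-\sigma+m$.*

Proof: The inequality is $b\le\sigma$. It is valid because a route of size $n_r$ has at most $\lceil n_r/2\rceil$ runs of $T$.

Take a profile attaining $\sigma$. It has $e=N+m-2\sigma$ routes of even size, and the condition says that $1\le t-\sigma\le e-1$. Give each route of odd size a word $(TS)^jT$. A route of even size has $2j+2$ customers for some $j\ge1$. Give $t-\sigma$ of the even routes the word $T(TS)^jT$, and give the others $(TS)^{j+1}$. This uses exactly $t$ letters $T$, and $(a,b)=(s,\sigma)$.

Replacing one word $(TS)^{j+1}$ by $TS(ST)^j$ gives a second solution, with $(a,b)=(s-1,\sigma)$. So the face of $\Pi$ is an edge.

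A route $T(TS)^jT$ has the vectors $(0,1)$, $(1,1)$ and $(1,0)$ on $T$, so $T$ is free. On $S$, the first solution has $(0,2)$ and $(0,1)$, and the second has $(0,2)$ and $(1,1)$. So $S$ is free. □

### 3.3. Completeness of the list

**Theorem 3.11.** *If $s,t\ge2$, every facet induced by a one-set inequality for $S$ is induced by one of (F1)–(F6), under its condition, for $S$ or for $T$.*

The proof is in Appendix C. Together, Theorems 3.6–3.11 prove Theorem 3.2.

Different partitions $\{S,T\}$ give different facets. Indeed, eliminate the depot edges using (2.1). By Theorem 3.1, the coefficient vector of a facet is then unique up to a positive factor and an additive constant. If it came from two different partitions, it would be invariant under all transpositions within the classes of either one. These generate all permutations of $V'$, so the vector would be constant and could not define a facet.

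## 4. Consequences for the BVRP

Let $3\le\underline Q\le\overline Q$. As in [3], we tighten the bounds if necessary so that
$$\overline Q\le N-(m-1)\underline Q,\qquad \underline Q\ge N-(m-1)\overline Q.$$
Some admissible profile then contains both $\underline Q$ and $\overline Q$. Moreover,
$$M(j)=\min\{j\overline Q,\;N-(m-j)\underline Q\},$$
and $x(\delta(S))\ge2A$ is the lifted capacity inequality of [3]. For $1\le p\le m-1$, put
$$\tau_p=M(p+1)-M(p),\qquad L_p=M(p+1)-2p-2.$$

**Corollary 4.1.** *For the BVRP with $2\le s\le N-2$, the one-set facets are exactly those induced by the following inequalities, written for $S$ or for $T$.*

*(i) $x_{ij}\ge0$, if the set is $\{i,j\}$.*

*(ii) $a\ge A$, if $\underline Q<\overline Q$ and $s\notin\{M(1),\dots,M(m-1)\}$, or if $\underline Q=\overline Q$ and $s\not\equiv0,-1\pmod{\overline Q}$.*

*(iii) For each $p$ with $L_p\le s\le M(p)$,*
$$k+s\le M(p)+\tau_p(a-p), \tag{4.1}$$
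*except when $t=\underline Q\le2m$, or when $s=\overline Q=4$ and $M(2)=8$.*

*(iv) For each $p$ with $M(p)-2p<s<L_p$ and $s\le M(p)$,*
$$k\le2p+2+\big(s+2p+2-M(p)\big)(a-p-1). \tag{4.2}$$

*(v) $x(\gamma(T))\ge t-\sigma$, if $\sigma<t<N-\sigma+m$, where*
$$\sigma=\min\big\{m\lceil\overline Q/2\rceil,\;N-m\lfloor\underline Q/2\rfloor,\;\lfloor(N+m)/2\rfloor\big\}.$$

Proof: The total sizes of $j$ routes are all the integers from $N-M(m-j)$ to $M(j)$. Hence $K=\{j:A\le j\le m-B\}$, and neither (F3) nor (F4) occurs.

For (ii), only the case $M(A)=s+1$ needs attention. Here $A<m$, because $t\ge2$. If $\underline Q<\overline Q$, exchanging a route of size $\overline Q$ with one of size $\underline Q$ shows that $A$ routes can have more than one total size. Thus $A\in K$. If $\underline Q=\overline Q$, then $A\notin K$.

The function $h$ is concave, so the inequalities (F5) are given by the lines through $(p,h(p))$ and $(p+1,h(p+1))$ for $A\le p<A^*$. This range means $p\le m-1$ and $0\le M(p)-s<2p$. We have $h(p+1)=M(p+1)-s$ when $s\ge L_p$, and $h(p+1)=2p+2$ otherwise. These cases give (iii) and (iv). An exceptional set has just one such $p$, and it satisfies $s\ge L_p$.

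Each of the three terms in (v) is an upper bound on $\sigma$. If $\underline Q=\overline Q$, the first is attained. Otherwise, let $l$ and $u$ be the smallest and largest odd integers in $[\underline Q,\overline Q]$. If $N>mu$, the sizes $u$ and $u+1$ attain the first term. If $N<ml$, the sizes $l-1$ and $l$ attain the second. In the remaining case, some admissible profile has at most one even entry, and it attains the third. □

Part (ii) is the exact form of [3, Theorems 3.8 and 3.9]. For $s=2$, it shows that $x_{ij}\le1$ induces a facet if and only if $\overline Q\ge4$.

Inequality (4.1) is valid for every $S$, by (3.1) and the concavity of $M$. It is the MS inequality $k+s\le\overline Qa$ when $\tau_p=\overline Q$, and the ERMS inequality $k\le t-\underline Q(m-a)$ when $\tau_p=\underline Q$. Its line lies on or above $M(j)-s$ for every $j$, so it never coincides with a line in (iv). Part (iii) therefore decides exactly when the MS and ERMS inequalities induce facets.

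A third slope can occur. For $\underline Q<\overline Q$, write $N=\alpha\overline Q+\lambda+(m-\alpha-1)\underline Q$ with $\underline Q\le\lambda<\overline Q$. If $\lambda>\underline Q$, then $p=\alpha$ gives
$$x(E(S:T))+|S|\le\tfrac\lambda2\,x(\delta(S))+\alpha(\overline Q-\lambda). \tag{4.3}$$
For $2\le s\le N-2$, this induces a facet if and only if $\alpha(\overline Q-2)+\lambda-2\le s\le\alpha\overline Q$.

Like the ERMS inequalities in [7], inequalities (4.3) can be separated by one minimum cut. For $x\ge0$ satisfying (2.1), a most violated set minimizes
$$|T|+(\lambda/2-1)\,x(E(S:T))+(\lambda/2)\,x(E(\{1\}:S)).$$
This is the capacity of a cut between the depot and a new source joined to each customer by an edge of capacity one.

Consider an example with $N=30$, $m=7$, $\underline Q=3$, $\overline Q=5$ and $s=15$. The values $M(1),\dots,M(7)$ are $5,10,15,20,24,27,30$. Part (iii) gives three facets for the same set:
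$$k\le5a-15,\qquad k\le4a-11,\qquad k\le3a-6.$$
They are the MS inequality, inequality (4.3) and the ERMS inequality. This corrects the statement in [3, Section 3.1.5] that MS dominates ERMS whenever $s\le\alpha\overline Q+\lambda$, a threshold that equals 24 here.

When $M(p)=p\overline Q$, inequality (4.2) has the form of the intermediate MS inequality of [1]. For the other values of $p$, its coefficients depend on the lower bound. The smallest example of (v) has $m=2$ and $\underline Q=\overline Q=4$, where $x(\gamma(T))\ge1$ induces a facet for every set of five customers.

The facets given by (4.2), (4.3) and (v) correspond to edges of $\Pi$ that are not defined by the bound, capacity, lower capacity, MS or ERMS inequalities of [3]. By Section 3.3, they do not arise from another partition either. They are therefore not implied by those inequalities and the degree equations.

## 5. Conclusions

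For a fixed fleet of at least two vehicles and routes of at least three customers, we determined every facet defined by one customer set, under an arbitrary rule on route sizes. These facets depend on the rule only through $M$, $K$ and $\sigma$. The classification does not cover inequalities defined by several sets, such as combs, or routes with fewer than three customers. The computational effect of the additional facets has not been tested.

## Appendix A. Proofs of Theorem 3.1 and Lemma 3.3

Equations (2.1) determine the depot variables from the others, so we work in $\mathbb R^{\gamma(V')}$. In this space a solution is a union of $m$ disjoint paths, and $x(\gamma(V'))=N-m$. Call a vector *block-constant* if it is constant on each of $\gamma(S)$, $E(S:T)$ and $\gamma(T)$.

**Lemma A.1.** *Let $X$ be a nonempty set of solutions that is invariant under permutations within the classes, and in which both classes are free. If $cx$ is constant on $X$, then $c$ is block-constant.*

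Proof: Let $v,w$ be distinct customers of a class $U$, and put $g(z)=c_{vz}-c_{wz}$ for $z\ne v,w$. It suffices to show that $g=0$. Exchanging $v$ and $w$ in a solution gives
$$\sum_{z\ne v,w}g(z)(x_{vz}-x_{wz})=0\qquad(x\in X). \tag{A.1}$$
Let $z,z'\notin\{v,w\}$ be distinct customers of a common class. Exchanging them in (A.1) and subtracting gives
$$(g(z)-g(z'))\,\Delta(x)=0,\qquad \Delta(x)=x_{vz}+x_{wz'}-x_{wz}-x_{vz'}.$$
We claim that $\Delta(x)\ne0$ for some $x\in X$. By invariance, it is enough to find one such quadruple with the same classes.

Suppose that all four customers lie in $U$. Since $U$ is free, some solution has an edge inside $U$. Choose four customers of $U$ that include its ends. If $\Delta$ vanished for every ordering, the three perfect matchings on these customers would contain equally many edges of the solution, and hence at least one each. Three edges, one from each matching, form a triangle or a three-edge star. Neither occurs in a union of disjoint paths.

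Suppose instead that the two pairs lie in different classes. The expression $\Delta$ is symmetric in the pairs and $N\ge6$, so we may assume that $v,w\in S$ and $t\ge3$. Since $S$ is free, we can choose a solution and $v,w\in S$ with $d_T(v)>d_T(w)$. Some $z\in T$ then has $x_{vz}-x_{wz}=1$. Some $z'\in T$ is not adjacent to $v$, so $x_{vz'}-x_{wz'}\le0$. This proves the claim.

Thus $g$ takes a single value $g_S$ on $S\setminus\{v,w\}$ and a single value $g_T$ on $T\setminus\{v,w\}$. We take the value to be zero on an empty set. By (A.1) and invariance, $(g_S,g_T)$ is orthogonal to $D_U$. If $|U|\ge3$, then $D_U=\mathbb R^2$. If $|U|=2$, then $g_U=0$ and $D_U$ is the other coordinate axis. In both cases $g=0$. □

*Proof of Theorem 3.1.* Let $cx$ be constant on $P$, and take $S=\{i\}$. By Lemma 3.4(i), both classes are free in the set of all solutions. By Lemma A.1, $c$ is invariant under every transposition that fixes $i$. Since $i$ is arbitrary, $c$ is constant. Hence $\dim(P)=\binom N2-1=|E|-n$. □

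*Proof of Lemma 3.3.* Let $W$ be the space of vectors $c$ for which $cx$ is constant on $F$, and let $W_0$ be its block-constant subspace. By Theorem 3.1, $F$ is a facet exactly when $\dim W=2$.

By (2.2), the block-constant vectors represent the affine functions on $\Pi$, up to additive constants. Only the multiples of the all-ones vector give constant functions. Therefore
$$\dim W_0=1+\dim\Pi-\dim\Gamma\ge2.$$
So $F$ is a facet if and only if $\Gamma$ is a facet of $\Pi$ and $W=W_0$. If both classes are free, Lemma A.1 gives $W=W_0$.

If a class $U$ is not free, choose a nonzero $(g_S,g_T)$ orthogonal to $D_U$, with $g_U=0$ when $|U|=2$. For distinct $v,w\in U$, the linear form $(g_S,g_T)\cdot(d(v)-d(w))$ vanishes on $F$. Its coefficient vector is nonzero and changes sign when $v$ and $w$ are exchanged. It therefore lies in $W\setminus W_0$. □

## Appendix B. Proof of Theorem 3.9

**Validity.** We have $H(p)=h(p)$ and $H(q)=h(q)$, so the slope is at least 3 by Lemma 3.5(iv). For $a\le A^*$, validity follows from $k\le h(a)\le H(a)$ and concavity.

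For $a>A^*$, we claim that $k\le h(A^*)+2(a-A^*)$. If $h(A^*)=2A^*$, this is $k\le2a$. Otherwise $A^*=m$ and $h(m)=t$, and the claim follows from $k=a+b-m\le t+a-m$. Thus (F5) holds strictly for $a>A^*$.

The standard solutions at $p$ and $q$ show that (F5) defines an edge of $\Pi$. Let $F$ be its face in $P$. Call an integer $j\in[p,q]$ *tight* if $h(j)=H(j)$. For tight $j$, every solution with $(a,k)=(j,h(j))$ lies in $F$.

**Exceptional sets.** Under (e.1), the only piece is $[m-1,m]$, and a solution of $F$ has $(a,k)=(m-1,0)$ or $(m,t)$. In the first case $d_S=0$ throughout $T$. In the second, Lemma 3.5(i) gives $d_S=1$ throughout $T$. Since $t\ge3$, the class $T$ is not free.

Under (e.2), the only piece is $[1,2]$, and a solution of $F$ has $(a,k)=(1,0)$ or $(2,4)$. In the second case, Lemma 3.5(i) and $M(1)=4$ force both routes meeting $S$ to read $TS^2T$. So $d_T$ is constant on $S$ in every solution of $F$, and $S$ is not free.

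**Other sets.** Assume that $S$ is not exceptional. We show that both classes are free. Put $r=h(p)=M(p)-s$, so that $0\le r\le2p-1$. Note that $p<m$.

*Case (a): $r\ge1$.* A standard solution at $p$ has a route inside $T$ and $k\ge1$, so $T$ is free. If $r\le2p-2$, we can leave both ends of one chosen route to $S$, and Lemma 3.4(i) makes $S$ free.

If $r=2p-1$, give the single remaining end position to $S$ on a largest chosen route. This route reads $S^jT$ with $j\ge2$. Lemma 3.4(ii) applies unless $j=2$ and $s\ge3$. In that event all chosen routes have size three and $s=p+1$, so $p\ge2$. The routes $S^2T$ and $TST$ then give the vectors $(1,0)$, $(1,1)$ and $(0,2)$ on $S$, so $S$ is free.

*Case (b): $r=0$.* A standard solution at $p$ has a route inside each class. By Lemma 3.4(i), it remains to find solutions of $F$ in which $d_S$ is not constant on $T$, and $d_T$ is not constant on $S$.

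*The class $T$.* If some tight $j$ satisfies $p<j<m$, a standard solution at $j$ has a route inside $T$ and $k\ge1$, which suffices. Otherwise $q=m$ is the only tight integer greater than $p$. If $t>2m$, exactly $2m$ customers of $T$ have a neighbour in $S$ in a standard solution at $m$, which again suffices.

Suppose that $t\le2m$. Then $h(j)=M(j)-s$ for all $j\le m$, because $M(j)-2j$ is increasing. In a profile attaining $M(p)=s$, the other $m-p$ routes have total size $t$. One of them has size at most $t/(m-p)$, so
$$h(m-1)\ge t-\frac{t}{m-p}=H(m-1).$$
Thus $m-1$ is tight, and so $p=m-1$. This is (e.1), which has been excluded.

*The class $S$.* Suppose that some tight $j>p$ has $h(j)<2j$. In a standard solution at $j$, some end position belongs to $S$, and its neighbour on the route also belongs to $S$. That end customer has $d_T=0$, while $k\ge1$. This suffices.

Otherwise, by Lemma 3.5(iv), $q$ is the only tight integer greater than $p$, and $h(q)=2q$. In a standard solution at $q$, each of the $q$ runs of $S$ has a letter $T$ on both sides. Then $d_T$ is constant on $S$ only if all these runs have length one, or all have length two. We are left with $s=q$ and $s=2q$.

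If $s=q$, the slope $2q/(q-p)\ge3$ gives $q\le3p$, while $q=M(p)\ge3p$. So $q=3p$ and the slope is 3. Since $h(p+1)\ge3$, the integer $p+1<q$ is tight, a contradiction.

If $s=2q$, then $M(q)\ge4q$, and hence $N\ge4q+3(m-q)$. It follows that the $q$ largest routes of *every* admissible profile have total size at least $4q$. Indeed, a smaller total would force the smallest of them, and all remaining routes, to have size three, making $N$ too small.

If $M(1)\ge5$, take a profile with a route of size at least five. Place one $S$-run on each of its $q$ largest routes, avoiding the ends, with a run of length at least three on the largest. The total length can be any integer from $q+2$ to the total size of these routes minus $2q$. Since $q\ge2$, it can be $2q=s$. Filling all other positions with $T$ gives a solution of $F$ in which $d_T$ is not constant on $S$.

If $M(1)\le4$, then $M(j)=4j$ for $j\le q$. So $h(j)=4j-s$ on $[p,q]$, and every integer there is tight. This gives $q=p+1$. From $4p=s=2q$ we obtain $p=1$ and $q=2$. This is (e.2), which has been excluded. □

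## Appendix C. Proof of Theorem 3.11

By Lemma 3.3, it suffices to examine the edges of $\Pi$. Let an edge be defined by $\mu_1a+\mu_2b\le\mu_0$.

**Case (a): $\mu_1,\mu_2\le0$.** After exchanging the classes if necessary, the edge minimizes $\eta a+\theta k$ for some $\eta,\theta\ge0$, not both zero.

If $\theta=0$, the edge is $a=A$, which is covered by Theorem 3.7.

If $\eta=0$ and $K=\emptyset$, the edge is $k=1$, which is covered by Theorem 3.8. If $\eta=0$ and $K\ne\emptyset$, it is $k=0$. Then $d_T$ vanishes on $S$, so $S$ is not free.

Let $\eta,\theta>0$. If $A\in K$, the unique minimizer is $(a,k)=(A,0)$. If $K=\emptyset$, it is $(A,1)$. Otherwise only $(A,1)$ and $(A_0,0)$ can be minimizing integer points of solutions, and the edge is (F4).

**Case (b): $\mu_1>0$ or $\mu_2>0$.** After exchanging the classes if necessary, $\mu_2>0$. The edge then belongs to the upper boundary of $\Pi$, viewed as a function of $a$. We determine this boundary.

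By (2.2) and Theorem 3.10, every solution satisfies $b\le a+m$ and
$$a\le\bar a=\min\{s,\sigma,t+m\},\qquad b\le\bar b=\min\{t,\sigma,s+m\}.$$
Fix a profile $n_1,\dots,n_m$ attaining $\sigma$. Note that $\sigma\ge N/2$ and $\sigma\ge2m$.

*The point $(a,b)=(\bar a,\bar b)$ is attained.* This claim is symmetric in the classes, so assume for its proof that $s\le t$. Then $\bar a=s$. For $0\le s_r\le\lceil n_r/2\rceil$, we can place $s_r$ pairwise nonadjacent letters $S$ on route $r$ so that it has $\min\{s_r+1,\,n_r-s_r\}$ runs of $T$. Choose integers $s_r$ with sum $s$ as follows.

| Range of $s$ | Range of $s_r$ | Resulting $b$ |
|---|---|---|
| $s\le\sigma-m$ | $0\le s_r\le\lceil n_r/2\rceil-1$ | $s+m$ |
| $\sigma-m\le s\le N-\sigma$ | $\lceil n_r/2\rceil-1\le s_r\le\lfloor n_r/2\rfloor$ | $\sigma$ |
| $N-\sigma\le s\le\sigma$ | $\lfloor n_r/2\rfloor\le s_r\le\lceil n_r/2\rceil$ | $t$ |

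In each row $a=s$, and $b$ equals one of its three upper bounds. Hence $b=\bar b$.

*If $t\ge2m$, the point $(a,b)=(\bar b-m,\bar b)$ is attained.* If $\bar b=s+m$, this is the previous point. Otherwise $m\le\bar b-m\le\min\{s,\sigma-m\}$. Choose integers $1\le a_r\le\lceil n_r/2\rceil-1$ with sum $\bar b-m$. Start route $r$ with the word $(TS)^{a_r}T$. Each route has runs of both classes, so the remaining customers can be inserted by lengthening runs until all routes have their prescribed sizes.

By Lemma 3.5(ii) and Theorem 3.9, the upper boundary on $[A,A^*]$ is $k=H(a)$. It continues as follows.

- If $t\ge2m$, then $h(A^*)=2A^*$. The boundary follows $b=a+m$ to $(\bar b-m,\bar b)$, and then $b=\bar b$ to $(\bar a,\bar b)$.
- If $t<2m$, then $A^*=m$, and a standard solution at $m$ has $b=t=\bar b$. The boundary follows $b=\bar b$ to $(\bar a,\bar b)$.

Some of these segments may be single points. The pieces of $H$ are covered by Theorem 3.9, so two lines remain.

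On $b=a+m$, no customer of $S$ is adjacent to the depot, so $d_S+d_T=2$ throughout $S$. For $s\ge3$, this gives $\dim D_S\le1$. For $s=2$, the two customers have the same $d_S$, and so $D_S=\{0\}$. In neither case is $S$ free.

Finally, consider $b=\bar b$. If $\bar b=s+m$, then $a=s$ on this face, which is a single point of $\Pi$. If $\bar b=t$, then $d_T$ vanishes on $T$. So $T$ can be free only when $t=2$, which is (F1). Otherwise $\bar b=\sigma<t$ and $\sigma<s+m$, which is (F6) with its condition. □
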